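# Temporal PageRank with I.I.D. Stationary Edge Clocks Equals Static PageRank on Every Digraph Only for Poisson Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal PageRank ranks the nodes of an interaction stream by following time-respecting walks. Rozenshtein and Gionis showed that its expected value converges to static PageRank when the interactions are sampled independently from a fixed graph. This suggests that a gap between the two measures indicates a change in the network.

We ask which streams without any drift have the same property. Let the edges of a directed graph be activated by independent copies of one stationary simple point process of finite rate, which we call the clock. For each fixed damping factor, we prove that the long-run expected temporal PageRank equals static PageRank on every graph if and only if the clock is Poisson. No renewal, mixing, or higher-moment assumption is needed.

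Every other clock reverses the ranks of two nodes in some strongly connected graph. If the damping factor may approach one, the total variation distance between the two measures on suitable graphs approaches one as well. We also show that repeated random scans of the edges do not in general compute static PageRank.

**Keywords:** PageRank · Temporal networks · Time-respecting walks · Poisson process

## 1 Introduction

PageRank [9] scores the nodes of a graph by the discounted visits of a random walk. Temporal PageRank, introduced by Rozenshtein and Gionis [12], uses a walk that waits at each node until an outgoing interaction occurs. One result connects the two: if the interactions are independent samples from a fixed edge distribution, then the expected temporal scores converge to the static ones [12, Proposition 2].

Independent sampling combines two assumptions: the statistics of the stream do not drift, and edges do not remember when they were last active. Real interactions can be bursty or periodic without drifting. We would like to know how much of the second assumption is needed.

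We study the setting that seems most favorable to agreement. Each edge has its own clock, and the clocks are stationary, independent, and identically distributed. By symmetry, a walk that reaches a node for the first time leaves by a uniformly random edge. A discrepancy can arise only when the walk returns.

As an example, take the edges $(u,v)$, $(v,u)$ and $(u,w)$, and start a walk at $v$. The static walk eventually reaches $w$. Now let each edge ring once a day, at its own uniformly random time of day. The walk always arrives at $u$ at the same hour and always makes the same choice. With probability $1/2$ it never reaches $w$.

Other clocks are harder to expose. A clock may agree with the Poisson process in all correlations up to a high order. Moreover, PageRank records no times, and it adds up walks of all lengths, so errors of opposite signs could cancel. We show that they never cancel on all graphs.

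- At any fixed damping factor, every non-Poisson clock reverses a ranking on some strongly connected graph (Proposition 1).
- For damping factors near one, every non-Poisson clock makes the two score vectors nearly disjoint on some strongly connected graph (Proposition 2).

These graphs depend on the clock and the damping factor, and they may have large degrees. The proof uses the graph to measure the correlation functions $\rho_k$ of the clock. A cycle through one node of high degree measures an average of $\rho_k$, and a cycle through two consecutive such nodes measures the same average of $\rho_k^2$. Agreement with static PageRank forces both averages to be one. Thus $\rho_k$ has variance zero, and the clock is Poisson.

We also give a simple upper bound on the discrepancy, and an exact counterexample to the random-scan method suggested by the experiments in [12].

## 2 Models

### 2.1 Static PageRank

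Graphs are finite and directed, with no loops or parallel edges. Except in the gadgets defined below, every node has an outgoing edge. We write $m$ for the number of edges and $\alpha\in(0,1)$ for the damping factor.

Let $(Y_0,Y_1)$ be a uniformly random edge, and continue $Y_2,Y_3,\dots$ as a simple random walk. Static PageRank with out-degree personalization is

$$\pi(y)=(1-\alpha)\sum_{k\ge0}\alpha^k\Pr[Y_k=y].$$

### 2.2 Clocks

A *clock* is a stationary simple point process $N$ on $\mathbb R$ that has finite intensity and is almost surely nonempty. We scale time so that the intensity is one, and call the points *rings*. Almost surely a clock rings at arbitrarily late times, and two independent clocks never ring together.

Let $N(B)$ be the number of rings in $B$, and put $F(B)=\Pr[N(B)=0]$. Then $F(B)\ge1-|B|$. The factorial moment measure $M_k$ is defined by $\int f\,dM_k=\mathbb E\sum f(x_1,\dots,x_k)$, where the sum is over tuples of distinct rings. Its density, if it has one, is the correlation function $\rho_k$.

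We use two classical results [2].

- *Korolyuk's theorem:* every clock satisfies $F((0,t])=1-t+o(t)$ as $t\downarrow0$.
- *Rényi's theorem:* if $F(B)=e^{-|B|}$ for all finite unions $B$ of bounded intervals, then $N$ is Poisson.

In particular, if $\rho_k=1$ almost everywhere for all $k$, then $N$ is Poisson. Indeed, $N(B)$ then has the moments of a Poisson variable, and these determine its law.

### 2.3 Temporal PageRank

Give every edge an independent copy of $N$. The *temporal walk* leaves each node by the outgoing edge that rings first after its arrival.

The algorithm of [12], in the case covered by its convergence result, starts with $r=s=0$. At each ring of an edge $(u,v)$ after time zero, it sets $\mu=s(u)+1-\alpha$ and performs

$$r(u)\mathrel{+}=1-\alpha,\qquad r(v)\mathrel{+}=\alpha\mu,\qquad s(v)\mathrel{+}=\alpha\mu,\qquad s(u)\leftarrow0. \tag{1}$$

Thus each ring launches a temporal walk with $X_0=u$ and $X_1=v$, whose $k$-th position receives score $(1-\alpha)\alpha^k$.

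Let $r(y,T)$ be the score at time $T$. As in [12], we study its expectation. Campbell's formula and dominated convergence give

$$\tau(y):=\lim_{T\to\infty}\frac{\mathbb E\,r(y,T)}{mT}=\frac{1-\alpha}{m}\sum_e\sum_{k\ge0}\alpha^k\Pr\nolimits_e[X_k=y]. \tag{2}$$

Under $\Pr_e$, the clock of $e$ has its Palm distribution, the walk is launched by its ring at time zero, and the other clocks are unchanged. Both $\tau$ and $\pi$ are probability vectors.

## 3 When Temporal PageRank Is Static

**Proposition 1.** *Fix $\alpha\in(0,1)$ and a clock $N$. The following are equivalent.*

1. *$N$ is Poisson.*
2. *$\tau=\pi$ on every graph.*
3. *No strongly connected graph has nodes $y,y'$ with $\pi(y)>\pi(y')$ and $\tau(y)<\tau(y')$.*

For Poisson clocks, the strong Markov property makes the temporal walk a simple random walk. Hence 1 implies 2, which is the continuous-time form of the result in [12]. Clearly 2 implies 3. The rest of this section proves that 3 implies 1.

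### 3.1 From Rankings to Visit Counts

A *gadget* is a graph with an entry node $o$ and some *terminals*, which have no outgoing edges. Every node must be reachable from $o$ and have a path to a terminal. Walks stop at terminals.

For the temporal walk placed at $o$ at time zero, put $g(y)=\mathbb E\sum_k\alpha^k\mathbf 1\{X_k=y\}$. By stationarity, any starting time independent of the gadget's clocks gives the same value. Let $g_0$ be the same quantity for the simple random walk.

**Lemma 1.** *Condition 3 implies $g=g_0$ in every gadget.*

*Proof.* Add a node $b$ with $K+K'$ new out-neighbors. Give $K$ of them a single edge to $o$, and the other $K'$ a single edge to a new node $y'$. Join $y'$ and all terminals to the start of a path of length $K+K'$ that ends at $b$. The resulting graph is strongly connected.

Fix a gadget node $y$ and consider the double sum in (2). Before they traverse the long path, the walks launched at $b$ and its out-neighbors contribute $K(\alpha+\alpha^2)g(y)$ to $y$ and $K'(\alpha+\alpha^2)$ to $y'$. Afterwards they contribute at most $2(K+K')\alpha^{K+K'}/(1-\alpha)$.

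A walk launched on the path, $j$ steps from $b$, contributes at most $\alpha^j/(1-\alpha)$. The number of remaining edges is fixed. Therefore, as $K,K'$ grow,

$$\frac{m\,\tau(y)}{1-\alpha}=K(\alpha+\alpha^2)g(y)+O(1),\qquad \frac{m\,\tau(y')}{1-\alpha}=K'(\alpha+\alpha^2)+O(1).$$

The same formulas hold for $\pi$, with $g_0$ in place of $g$. If $g(y)\ne g_0(y)$, fix a rational ratio $K'/K$ strictly between them. For large $K$, the two measures rank $y$ and $y'$ in opposite orders. □

### 3.2 Simulating Arbitrary Delays

A *gate* of degree $d$ is a node with one *forward* edge and $d-1$ *leaks*. Each leak ends at its own terminal.

Suppose that a walk reaches a node of out-degree $d$ at a time independent of that node's clocks. Its waiting time $W_d$ satisfies $\Pr[W_d>t]=F((0,t])^d$. This function is Lipschitz, so $W_d$ has a density. By symmetry, the chosen edge is uniform and independent of $W_d$.

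A *line* is a nonempty sequence of gates joined by their forward edges. If the degrees are $d_1,\dots,d_L$, a walk passes an unused line with probability $\prod_i d_i^{-1}$. Given that it passes, its travel time is an independent sum $W_{d_1}+\dots+W_{d_L}$. We call the density of this sum a *line density*.

**Lemma 2.** *For every clock and every $t>0$, the sum of $\lceil td\rceil$ independent copies of $W_d$ tends to $t$ in probability as $d\to\infty$. Convex combinations of line densities are $L^1$-dense among probability densities on $(0,\infty)$.*

*Proof.* By Korolyuk's theorem, there is $\varepsilon>0$ such that $F((0,x])\le1-x/2$ for $x\le\varepsilon$. The variable $d\min(W_d,\varepsilon)$ has tail at most $e^{-x/2}$ and converges in law to a unit exponential. So its mean tends to one and its variance is bounded. Also, $d\Pr[W_d>\varepsilon]\to0$. Chebyshev's inequality gives the first claim.

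Take a line of $\lceil td\rceil$ gates of degree $d$, and append one gate of degree $d'$. Translation is continuous in $L^1$, so as $d\to\infty$ its density tends to that of $t+W_{d'}$. Mixing over $t$, the closed convex hull contains the density of $\xi+W_{d'}$ for every independent positive variable $\xi$. If $\xi$ has a density, we recover it by letting $d'\to\infty$. □

We now define an idealized experiment. Put $q\in\{1,2\}$ gates of degree $d$ in series, and draw their clocks once. Let $\xi_1,\dots,\xi_k$ be positive variables with densities $\varphi_1,\dots,\varphi_k$, independent of each other and of the clocks. A walk arrives at the first gate at time $\xi_1$. After passing all $q$ gates for the $j$-th time, it is returned to the first gate with delay $\xi_{j+1}$.

Let $Q_{q,d}(\varphi_1,\dots,\varphi_k)$ be the probability of $k$ passes. It is the integral of a $[0,1]$-valued function against $\prod_j\varphi_j(\xi_j)$, so it is $L^1$-continuous. By stationarity it does not depend on $\varphi_1$.

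**Lemma 3.** *If $g=g_0$ in every gadget, then for all $q,d,k$ and every probability density $\varphi$ on $(0,\infty)$,*

$$Q_{q,d}(\underbrace{\varphi,\dots,\varphi}_{k})=d^{-qk}. \tag{3}$$

*Proof.* Choose finitely many lines, with lengths $L_i$, passing probabilities $p_i$ and densities $\kappa_i$. Choose positive rationals $a_i$ with sum at most $1/2$, and let $D$ run through multiples of their denominators.

Build a gadget as follows. The $q$ gates, the first of which is the entry, lead to a *hub* $v$ of out-degree $D$. For each $i$, exactly $a_iD$ hub edges lead to separate copies of line $i$, and each copy returns to the entry. The other hub edges are leaks. We may assign these roles to the hub edges by a uniformly random bijection.

A *round* starts at the entry and ends when the walk returns there or stops. We compare three walks during their first $n$ rounds.

- The *real* walk is the temporal walk in the gadget.
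- The *refreshed* walk uses the real clocks at the $q$ gates and the hub. Each time it leaves the hub, it independently enters a new copy of line $i$, with new clocks, with probability $a_i$. Otherwise it leaks.
- The *ideal* walk is the refreshed walk, except that its step out of the hub takes no time.

Until a hub edge is used twice, the real walk meets only unused lines. Their types are drawn without replacement from $D$ items, while the refreshed walk draws with replacement. Hence the two can be coupled with failure probability at most

$$\Pr[\text{a hub edge is used twice in } n \text{ rounds}]+n^2/D. \tag{4}$$

The probability in (4) may be evaluated for either walk.

Next put $\omega(w)=\max_i\frac12\|\kappa_i(\cdot-w)-\kappa_i\|_1$. This function is bounded and tends to zero as $w\to0$. Give the refreshed and ideal walks the same clocks at the $q$ gates, the same line types, and the same outcomes of passing or leaking in the lines.

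Condition on the hub's clocks, and let $w(t)$ be the wait at the hub after an arrival at time $t$. If both walks reach the hub at time $t$, their return times can be made equal except with probability $\omega(w(t))$. In this coupling the ideal walk is independent of the hub's clocks. So the failure probability is at most

$$n\,\mathbb E\,\omega(w(0)). \tag{5}$$

This tends to zero as $D\to\infty$, because $w(0)$ has the law of $W_D$.

To bound (4) we use the hypothesis. Let $y$ be the first gate of one copy of a line. Form a second gadget by making $y$ a terminal and deleting unreachable nodes. The difference between the two values of $g(y)$ is the expected discounted number of *repeat* visits to $y$.

By hypothesis this difference equals its static value. The static walk is at $y$ at two specified steps with probability at most $D^{-2}$, so the difference is at most $D^{-2}\sum_l l\alpha^l$. There are at most $D$ choices of $y$, and $n$ rounds take a bounded number of steps. Thus (4) is $O(1/D)$ for fixed $n$.

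Visits after round $n$ contribute at most $\alpha^n/(1-\alpha)$ to $g(v)$. It follows that $g(v)$ converges to its value for the ideal walk. Put

$$z=\sum_i a_ip_i\alpha^{q+1+L_i},\qquad \varphi=\frac1z\sum_i a_ip_i\alpha^{q+1+L_i}\kappa_i.$$

Summing over the line types used before the $k$-th visit to $v$ gives

$$\lim_{D\to\infty}g(v)=\alpha^q\sum_{k\ge1}z^{k-1}Q_{q,d}(\underbrace{\varphi,\dots,\varphi}_{k}),\qquad g_0(v)=\alpha^q\sum_{k\ge1}z^{k-1}d^{-qk}.$$

These quantities are equal. Multiplying all $a_i$ by a rational in $(0,1]$ rescales $z$ and leaves $\varphi$ unchanged. The two power series therefore have the same coefficients.

This proves (3) for a dense set of convex combinations of line densities. Lemma 2 and continuity finish the proof. □

### 3.3 Recovering the Clock

From now on we use only identity (3). We first show that it forces the clock to be regular.

**Lemma 4.** *If (3) holds, then for every $k\ge2$ the function $\rho_k$ exists and is at most $C_k=(k-1)^{k-1}$. Moreover, for bounded Borel sets $B$,*

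$$1-|B|\le F(B)\le\frac1{1+|B|}. \tag{6}$$

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be continuous probability densities with compact support in $(0,\infty)$. Let $\varphi$ be the average of $\varphi_2,\dots,\varphi_k$. Since $\varphi_j\le(k-1)\varphi$ for $j\ge2$, identity (3) gives

$$d^kQ_{1,d}(\varphi_1,\dots,\varphi_k)\le C_k.$$

Let $N$ be the clock of the forward edge. A successful walk leaves the gate at rings $0<x_1<\dots<x_k$ of $N$. Write its arrival times as $x_j-h_j/d$, and put $x_0=0$ and $B=\bigcup_j(x_j-h_j/d,\,x_j)$. All $d$ clocks must miss $B$. Hence

$$d^kQ_{1,d}=\mathbb E\sum_{x_1<\dots<x_k}\int_{(0,\infty)^k}\prod_j\varphi_j\Big(x_j-x_{j-1}-\frac{h_j}d\Big)\,\mathbf 1\{N(B)=0\}\,F(B)^{d-1}\,dh.$$

For fixed $N,x,h$, the indicator is eventually one, because $N$ is locally finite. Also, $F(B)\ge1-|B|$ gives $\liminf_d F(B)^{d-1}\ge e^{-\sum h_j}$. By Fatou's lemma,

$$\int\prod_j\varphi_j(x_j-x_{j-1})\,M_k(dx)\le C_k.$$

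Approximating indicators of intervals, we see that in the coordinates $x_j-x_{j-1}>0$ every open box has measure at most $C_k$ times its volume. Thus $M_k$ has a density bounded by $C_k$ on $\{0<x_1<\dots<x_k\}$. Stationarity and symmetry extend this to all tuples of distinct points.

Since $C_2=1$, we have $\mathbb E N(B)^2\le|B|+|B|^2$. The Cauchy–Schwarz inequality then gives $\Pr[N(B)>0]\ge|B|/(1+|B|)$, which proves (6). □

**Lemma 5.** *If (3) holds, then $N$ is Poisson.*

*Proof.* Fix $k\ge2$. Let $\varphi(t)=e^{-t}$ for $t>0$, and let $S=(\xi_1,\xi_1+\xi_2,\dots,\xi_1+\dots+\xi_k)$, where the $\xi_j$ are independent with density $\varphi$. We claim that

$$\lim_{d\to\infty}d^{qk}Q_{q,d}(\varphi,\dots,\varphi)=\mathbb E\,\rho_k(S)^q,\qquad q=1,2. \tag{7}$$

We treat $q=2$. The case $q=1$ is obtained by omitting the second gate.

Let $N,N'$ be the two forward clocks. In pass $j$ the walk arrives at time $t_j$, leaves the first gate at $x_j\in N$, and leaves the second at $x'_j\in N'$. Put $x'_0=0$, $B=\bigcup_j(t_j,x_j)$ and $B'=\bigcup_j(x_j,x'_j)$. Then

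$$Q_{2,d}=\mathbb E\sum_{x,x'}\int\prod_j\varphi(t_j-x'_{j-1})\,\mathbf 1\{N(B)=N'(B')=0\}\,F(B)^{d-1}F(B')^{d-1}\,dt,$$

where the sum and integral are restricted to $x'_{j-1}<t_j<x_j<x'_j$.

The indicator lies between $1-N(B)-N'(B')$ and $1$. Take expectations of these two bounds, using the independence of $N$ and $N'$. Then substitute

$$\xi_j=t_j-x'_{j-1},\qquad h_j=d(x_j-t_j),\qquad h'_j=d(x'_j-x_j).$$

With $H=\sum h_j$ and $H'=\sum h'_j$, we have $|B|=H/d$ and $|B'|=H'/d$. We obtain

$$d^{2k}Q_{2,d}=\int\prod_j\varphi(\xi_j)\Big[\rho_k(x)\rho_k(x')+O\Big(\frac{H+H'}d\Big)\Big]F(B)^{d-1}F(B')^{d-1}\,d\xi\,dh\,dh'.$$

The error term counts one additional ring in $B$ or $B'$, so its implied constant is at most $C_kC_{k+1}$.

By (6), $F(B)^{d-1}\to e^{-H}$ uniformly in $\xi$. For $d\ge2k+4$ we also have

$$F(B)^{d-1}\le(1+H/d)^{-d/2}\le\Big(1+\frac H{2k+4}\Big)^{-(k+2)}.$$

This bound is integrable over $h\in(0,\infty)^k$, even after multiplication by $H$. The same holds for $B'$. So the error term vanishes in the limit.

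For fixed $h,h'$, the vectors $x$ and $x'$ are translates of $S$ by vectors that tend to zero and do not depend on $\xi$. The function $\rho_k$ is bounded, and translation is continuous in $L^1_{\rm loc}$. Therefore the $\xi$-integral of the main term tends to $e^{-H-H'}\,\mathbb E\rho_k(S)^2$. Dominated convergence in $h,h'$ proves (7).

Combining (3) and (7) gives $\mathbb E\rho_k(S)=\mathbb E\rho_k(S)^2=1$, and so

$$\mathbb E\,(\rho_k(S)-1)^2=0.$$

The vector $S$ has a positive density on $\{0<x_1<\dots<x_k\}$. By stationarity and symmetry, $\rho_k=1$ almost everywhere. This holds for every $k$, so $N$ is Poisson. □

Lemmas 1, 3 and 5 complete the proof of Proposition 1. □

**Walks that skip interactions.** The algorithm of [12] has a variant with a parameter $\beta\in(0,1)$. Its walks accept each ring independently with probability $1-\beta$, and its scores weight all visits after launch by an extra factor $1/(1-\beta)$.

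Every non-Poisson clock reverses a static ranking for this variant too. Inside a gadget, such a walk is the temporal walk of the independently thinned clock. It still leaves $b$ uniformly after averaging over launches, and the extra factor is common to both leading terms in Lemma 1. So if no ranking is reversed, the thinned clock is Poisson. Thinning multiplies $M_k$ by $(1-\beta)^k$, and hence $N$ is Poisson.

## 4 The Size of the Discrepancy

### 4.1 Worst-Case Graphs

A clock that is close to Poisson might be expected to cause only small errors. When the damping factor may approach one, this fails for every non-Poisson clock.

**Proposition 2.** *Let $N$ be a non-Poisson clock and let $\varepsilon>0$. For every $\alpha$ sufficiently close to one, there are a strongly connected graph and a set $U$ of nodes with $\pi(U)\ge1-\varepsilon$ and $\tau(U)\le\varepsilon$.*

*Proof.* We first find a gadget in which some terminal is reached with different probabilities by the temporal and static walks. We then amplify the difference.

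*Periodic clocks.* Suppose that $N+t\subseteq N$ almost surely for some $t>0$. The intensities agree, so $N+t=N$. We may view $N$ as a random finite subset of the circle $\mathbb R/t\mathbb Z$.

Choose a set $P$ in the support of its law, for the Hausdorff metric on nonempty finite sets. Choose $\eta>0$ so that all gaps of $P$ exceed $4\eta$. By stationarity, the rotations of $P$ are also in the support.

Use the gadget with edges $(v,u)$, $(u,v)$, $(u,w)$ and entry $v$. With positive probability, the three clocks lie within $\eta/3$ of $P$, $P+\eta$ and $P+2\eta$, respectively. On this event the temporal walk never reaches $w$. The static walk reaches $w$ almost surely.

*Other clocks.* Suppose that there is no such $t$, and that the temporal and static absorption probabilities agree in every gadget. We derive (3), which contradicts Lemma 5.

Repeat the construction of Lemma 3, replacing the hub by a complete $D$-ary tree with $\lceil\sqrt D\rceil$ levels. The edges that leave the last level play the role of hub edges, and a fraction $a_i$ of them lead to copies of line $i$. The coupling bounds (4) and (5) still hold, where $w(t)$ is now the time needed to cross the tree. By Lemma 2, $w(0)\to0$ in probability, so (5) tends to zero.

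Let $c_D(t)$ be the probability that walks entering the tree at times $0$ and $t$ leave it by the same edge. We claim that $c_D(t)\to0$ for every $t>0$.

With positive probability, some $x\in N$ has $x+t\notin N$. By local finiteness and stationarity, there is then $\delta>0$ such that

$$c:=\Pr\big[N\text{ meets }(0,\delta]\text{ and misses }[t-\delta,t+3\delta]\big]>0.$$

Put $J=[t-\delta,t+2\delta]$ and $\eta=1/(2D)$. Cover $(0,\delta]$ by $\lceil\delta/\eta\rceil$ consecutive intervals of length $\eta$. Stationarity and a union bound give

$$\Pr[N\text{ meets }(0,\eta]\text{ and misses }J]\ge c/\lceil2\delta D\rceil.$$

Consider two walks that reach a tree node at times $0$ and $t'$, with $|t'-t|\le\delta$. They separate if exactly one of its clocks rings in $(0,\eta]$, that clock misses $J$, and some clock rings in $(t',t'+\delta]$. This has probability at least

$$\frac{Dc}{\lceil2\delta D\rceil}(1-\eta)^{D-1}-F((0,\delta])^D,$$

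which exceeds a constant $c'>0$ for large $D$.

Different levels have independent clocks. The lag between the two walks stays within $\delta$ of $t$ unless one of them takes longer than $\delta$ to cross the tree. Hence

$$c_D(t)\le(1-c')^{\sqrt D}+2\Pr[w(0)>\delta]\to0.$$

Let $t_1<t_2<\cdots$ be the times at which the ideal walk reaches the tree. They are independent of the tree's clocks, and their law does not depend on $D$. For the refreshed walk, the probability in (4) is at most (5) plus $\mathbb E\sum_{i<j\le n}c_D(t_j-t_i)$, where the sum is over visits that occur. This tends to zero by dominated convergence.

The ideal walk survives $n$ rounds with probability at most $2^{-n}$. So the probability of absorption at a leak of the tree converges to its ideal value. Define $z$ and $\varphi$ as in Lemma 3, with $\alpha=1$. Equating the ideal and static absorption probabilities, and canceling the factor $1-\sum a_i$, gives

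$$\sum_{k\ge1}z^{k-1}Q_{q,d}(\underbrace{\varphi,\dots,\varphi}_{k})=\sum_{k\ge1}z^{k-1}d^{-qk}.$$

Identity (3) follows as before.

*Amplification.* The static absorption probabilities sum to one, and the temporal ones sum to at most one. So in both cases some gadget has a terminal whose temporal probability $p$ is less than its static probability $p_0$. Call an exit through this terminal a success.

Take copies of the gadget indexed by $(i,j)$, for $0\le j\le i<n$. Join the successful terminal of copy $(i,j)$ to the entry of copy $(i+1,j+1)$, and its other terminals to the entry of copy $(i+1,j)$. After the $n$-th trial, send the walk into a path $U$ if it has more than $n(p+p_0)/2$ successes, and into a path $U'$ otherwise.

Both paths have $L$ nodes and lead to a node $b$. This node has $K$ out-neighbors, each with one edge to the entry of copy $(0,0)$. After we delete the nodes unreachable from $b$, the graph is strongly connected.

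Consider a walk launched at $b$ or at one of its out-neighbors. During its first pass it enters each copy at a time independent of that copy's clocks. Its number of successes is therefore stochastically dominated by $\mathrm{Bin}(n,p)$. For the static walk this number is $\mathrm{Bin}(n,p_0)$.

Put $\theta=\varepsilon/4$, assuming $\varepsilon<1$, and choose the parameters in the following order.

1. Choose $n$ so that the first pass leads to $U$ with probability at most $\theta$ for the temporal walk, and at least $1-\theta$ for the static walk.
2. Let $T$ be the step at which the static walk enters $U$ or $U'$. Take any $\alpha$ so close to one that $\mathbb E[\alpha^T;\,Y_T\in U]\ge1-2\theta$ for both kinds of launch.
3. Choose $L$ with $\alpha^L\le\theta$.
4. Choose $K$ with $2K/m\ge1-\theta$.

Then $\pi(U)\ge(1-\theta)(1-2\theta)(1-\alpha^L)\ge1-\varepsilon$.

A temporal walk contributes to $U$ only if it is launched elsewhere, enters $U$ on its first pass, or first traverses $U'$. Hence $\tau(U)\le\theta+\theta+\alpha^L\le\varepsilon$. □

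### 4.2 Graphs with Few Returns

At a fixed damping factor, the error is small for every clock if the walk seldom returns.

**Proposition 3.** *If the shortest directed cycle has length $\gamma$ and the minimum out-degree is $\Delta$, then for every clock*

$$\|\tau-\pi\|_{\rm TV}\le\min\Big\{\alpha^{\gamma+1},\ \frac{\alpha^3}{\Delta(1-\alpha)^2}\Big\}.$$

*Proof.* Let $R$ be the first step at which the static walk reaches a node that it has already visited. Departures from new nodes are uniform for both walks, so they can be coupled to agree through step $R$. Thus $\|\tau-\pi\|_{\rm TV}\le\mathbb E\alpha^{R+1}$. Now use $R\ge\gamma$ and $\Pr[R=j]\le(j-1)/\Delta$. □

### 4.3 Random Scans

On the basis of experiments, Rozenshtein and Gionis suggest computing static PageRank by applying their update to repeated scans of the edges, each in a new uniformly random order. The edges then share their scan boundaries, so Proposition 1 does not apply. A direct calculation shows that the method is biased.

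**Proposition 4.** *Consider the graph with edges $(u,v)$, $(v,u)$, $(u,w)$, $(w,w')$, $(w',w)$. For every $\alpha\in(0,1)$, under update (1) with independent uniformly random scans, the expected score of $v$ per interaction converges to a value strictly below $\pi(v)$.*

*Proof.* Number the first three edges $1,2,3$, and measure mass in units of $1-\alpha$. Let $x=1+s(u)$ and $y=1+s(v)$ at the start of a scan. Let $\mu_i$ be the value of $\mu$ in (1) when edge $i$ is processed. The six relative orders are equally likely and give the following values.

| Order | $\mu_1$ | $\mu_3$ | Final $s(u)$ | Final $s(v)$ |
|---|---|---|---|---|
| 123 | $x$ | $1+\alpha y+\alpha^2x$ | $0$ | $0$ |
| 132 | $x$ | $1$ | $\alpha y+\alpha^2x$ | $0$ |
| 213 | $x+\alpha y$ | $1$ | $0$ | $\alpha x+\alpha^2y$ |
| 231 | $1$ | $x+\alpha y$ | $0$ | $\alpha$ |
| 312 | $1$ | $x$ | $\alpha y+\alpha^2$ | $0$ |
| 321 | $1+\alpha y$ | $x$ | $0$ | $\alpha+\alpha^2y$ |

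Averaging the last two columns shows that $(\mathbb Ex,\mathbb Ey)$ evolves by an affine contraction. The first coordinate of its fixed point is

$$x^*=\frac{18+6\alpha-\alpha^2-\alpha^4}{18-10\alpha^2+\alpha^4}>0.$$

By the table, the limiting expectations $\bar\mu_i$ satisfy $\bar\mu_3-\bar\mu_1=\alpha^2x^*/6$.

In the limit, each node passes on what it gains. So the expected score increments per scan are

$$R_u=2+\alpha\bar\mu_2=\bar\mu_1+\bar\mu_3,\qquad R_v=1+\alpha\bar\mu_1=\bar\mu_2.$$

Solving gives $(1-\alpha^2/2)R_v=1+\alpha-\alpha^3x^*/12$. Static PageRank satisfies the same equations with $\bar\mu_1=\bar\mu_3$. The limiting score per interaction is therefore

$$\frac{1-\alpha}{5}R_v=\pi(v)-\frac{(1-\alpha)\alpha^3x^*}{30(2-\alpha^2)}.\qquad\square$$

For $\alpha=0.85$ the limit is about $0.0822$, while $\pi(v)\approx0.0869$.

## 5 Related Work

Temporal PageRank and its convergence under independent sampling are due to Rozenshtein and Gionis [12]. Urooj and Gillani [14] survey temporal centrality measures. Proposition 1 is a converse to the convergence result, within the class of independent, identically distributed stationary clocks.

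In statistical physics our temporal walk is called the passive edge-centric walk [7]. Hoffmann, Porter and Lambiotte [4] derive master equations for non-Poisson edges whose waiting times are redrawn after each move. Redrawing removes the memory that we study.

The closest works are by Speidel et al. [13] and Gueuning et al. [3]. Speidel et al. consider renewal clocks on undirected links, with one clock serving both directions. Using an approximation that remembers only the last link, they find a steady state that does not depend on the inter-event distribution. Gueuning et al. quantify the backtracking caused by renewal clocks and its effect on mixing. Petit et al. [10, 11] study directed graphs with lasting edges, and observe that memory is absent on acyclic graphs and appears on cycles. Proposition 3 is a simple quantitative version of that observation.

It was therefore known that particular edge dynamics bias a walk. To our knowledge, it was not known that every non-Poisson stationary clock does so, or that the bias can always be detected in a PageRank ranking at a single damping factor.

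Lemma 2 combines two classical ideas: the exponential waiting time behind the Palm–Khintchine superposition theorem [2], and Erlang's method of stages [1]. Our question also resembles the anti-PASTA results of queueing theory [8], which give conditions under which arrivals that see time averages must be Poisson. Those results concern what arrivals observe in a given system, whereas our observer sees only node scores. For background on temporal networks and on Poisson characterizations, see [5] and [6].

## 6 Concluding Remarks

Absence of drift does not make temporal PageRank static. Among independent, identically distributed stationary edge clocks, the Poisson process is the only one for which the long-run expected scores agree with static PageRank on all directed graphs. A persistent gap between the two measures may therefore reflect memory in the activity of single edges, even when their frequencies never change.

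Our constructions use nodes of large degree to make waiting times short. We do not know whether graphs of bounded degree already characterize the Poisson process. It also remains open to bound the size of a graph that exposes a given clock, and to classify the streams with dependent edges on which the two measures agree.
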